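# On the uniqueness of local minima for nonlinear least-squares problems under a mean size × curvature condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chavent's theorem gives a level below which the misfit $\|\phi(x)-z\|$ has at most one local minimum, provided that a size × curvature inequality holds along a path joining each pair of parameters. We show that, for a $C^2$ immersion of an $n$-dimensional convex body C into a pre-Hilbert space, the size condition needs only one integral of the second derivative. The level is positive as soon as $\beta_n\operatorname{diam}\mathrm C<\alpha_0/4$, where $\beta_n$ is the $L^n$ mean of $\|\phi''\|$ and $\alpha_0$ is the lower bound of $\phi'$. With $1/12$ in place of $1/4$, the best possible level is a purely local quantity, equal for a polytope to the least normal radius of curvature. These constants depend neither on $n$ nor on the shape of C, and the exponent $n$ cannot be lowered. For $n\ge2$ the condition covers mappings for which Chavent's condition fails with every choice of paths. The uniqueness result also holds for $L^q$ misfits with $1<q\le2$.

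## 1. Introduction

We are given

- E = real normed space of finite dimension $n$
- F = real normed space (pre-Hilbert for least squares proper)
- C = compact convex subset of E with non-empty interior, of diameter $D$
- $\phi$ = $C^2$ mapping from C to F, with $\phi'(x)$ injective for every $x$

and, for each datum $z\in\mathrm F$, the problem

$$\text{minimise } J_z(x)=\|\phi(x)-z\| \text{ over } x\in \mathrm C. \tag{1.1}$$

Local minima are relative to C, so they may lie on its boundary. We study the *uniqueness level* $\gamma^*$. This is the largest $r\in[0,\infty]$ such that, whatever $z$, the function $J_z$ has at most one local minimum of value less than $r$.

To a $C^2$ path $s:[0,1]\to\mathrm C$ with $s'\ne0$, Chavent (1988) attaches

$$v=(\phi\circ s)',\quad a=(\phi\circ s)'',\quad \rho=\|v\|^2/\|a\|,\quad -g''=\|a\|,\quad g(0)=g(1)=0.$$

His main theorem (proposition 3 of that paper) says that, for F pre-Hilbert and any strategy assigning a path to each pair $x\neq y$,

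$$\gamma^*\ge\gamma=\inf_{x,y}\ \inf_\theta\,(\rho(\theta)-g(\theta)). \tag{1.2}$$

Write $\langle\cdot\rangle_A$ for the Lebesgue mean over $A$, and

$$\alpha(x)=\min_{\|h\|=1}\|\phi'(x)h\|,\quad \alpha_0=\min_{\mathrm C}\alpha,\quad \beta(x)=\|\phi''(x)\|,\quad \beta_p=\langle\beta^p\rangle_{\mathrm C}^{1/p},\quad\beta_\infty=\max_{\mathrm C}\beta .$$

The explicit form of (1.2), his proposition 4, is then

$$\beta_\infty D<2\sqrt2\,\alpha_0\ \Longrightarrow\ \gamma^*\ge\alpha_0^2/\beta_\infty-\beta_\infty D^2/8>0. \tag{1.3}$$

We take up three questions left by this theorem.

*Must the size condition be checked path by path?* It need not. For F pre-Hilbert, our main result (proposition 4, together with proposition 3) gives

$$\beta_nD<\alpha_0/4\ \Longrightarrow\ \gamma^*>0, \tag{1.4}$$

$$\beta_nD\le\alpha_0/12\ \Longrightarrow\ \gamma^*=R\ \ge\ \liminf_{\|x-y\|\to0}\ \inf_\theta\,(\rho-g)\quad\text{for every strategy.} \tag{1.5}$$

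Here $R$ is the level at which uniqueness fails at arbitrarily small scale. Under the condition in (1.5), only infinitely close pairs count in (1.2), and the size of C costs nothing. The level still depends on the pointwise curvature, as it must; proposition 6 computes it for polytopes. Proposition 4 treats all the means $\beta_p$ with $p\geq n$. For $p=\infty$ it contains (1.3), with $4$ in place of $2\sqrt2$.

*What about local minima above the level?* For F pre-Hilbert and $p>n$, smallness of $\beta_pD/\alpha_0$ excludes them when $z$ is near $\phi(\mathrm C)$. For $n\ge2$ we find the best constant asymptotically as $p\downarrow n$. At $p=n\ge2$ such minima can occur, as the following benchmark will show.

**Example 1.** Let C be the Euclidean unit ball of $\mathbb R^n$, $n\ge2$, and write $x=(x_1,x')$. Let $\chi$ be smooth, equal to $0$ on $]-\infty,\frac14]$ and to $\pi/2$ on $[\frac34,\infty[$. For large $L$ set

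$$\phi_1(x)=(x_1e^{i\psi(|x|)},x')\in\mathbb C\times\mathbb R^{n-1},\qquad \psi(r)=\chi(L^{-1}\log(1/r)). \tag{1.6}$$

This is a flat disc given a quarter turn, spread over many scales.

*Can the hypotheses be weakened further?* In §6 we show that no condition on the distribution of $D\beta/\alpha_0$ alone can improve ours by more than a numerical factor.

We end with the earlier work. Chavent (1991a, 1991b, 2009) developed (1.2) into a theory of quasi-convex and strictly quasi-convex sets. In particular, if the velocity turns by at most $\pi/2$ along every path, there is no parasitic local minimum for data closer to $\phi(\mathrm C)$ than the least radius of curvature. These conditions bear on individual paths. In §7 we modify example 1 so that (1.5) applies, while (1.2) and strict quasi-convexity fail for every choice of paths. Demidenko (2000) related the level of local convexity of the sum of squares to the least radius of curvature.

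For an embedding in Euclidean space, $\gamma^*$ corresponds to the reach of Federer (1959). The reach is the minimum of a local term and a bottleneck term: see Aamari *et al* (2019) for manifolds and Lieutier and Wintraecken (2024, theorem 6) for compact sets. Proposition 2 is an analogue for arbitrary norms, with a different global term.

Injectivity theorems based on approximation by simple maps are due to Martio and Sarvas (1979) and Gevirtz (1983). They use pointwise hypotheses, and their constants depend on the shape of the domain. The mean oscillation of a derivative goes back to John (1961), and its vanishing is known to give local injectivity of immersions (see Lan *et al* 2025, §IV.3). Averaging Taylor's formula over its base point is a classical device (see Dupont and Scott 1980). What we add is a global integral condition, with absolute constants, that yields the exact uniqueness level.

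## 2. What does uniqueness at small scale imply?

Here and in §3.1 we use only that $\phi$ is continuous and that C is a compact, connected, locally path-connected metric space.

Let $R$ be the supremum of the $r\ge0$ for which there is $\delta_0>0$ such that, for every $z$:

- **(L1)** distinct local minima of $J_z$ of value less than $r$ are at least $\delta_0$ apart;
- **(L2)** for $c\le r$, distinct components of $\{J_z<c\}$ are at least $\delta_0$ apart.

A component $U$ of $\{J_z<c\}$ is open and path-connected, and $J_z=c$ on $\bar U\setminus U$. The minimum of $J_z$ over $\bar U$ is therefore attained in $U$, at a local minimum. Hence $\{J_z<c\}$ is connected for $c\le\gamma^*$, and

$$\gamma^*\le R. \tag{2.1}$$

Now fix $r<R$. A local minimum of value less than $r$ is strict, since nearby points with the same value would be local minima too, contrary to (L1).

Suppose that one component of $\{J_z<r\}$ contains two local minima $x\ne y$. Let $c<r$ be the infimum, over paths from $x$ to $y$, of the maximum of $J_z$ on the path. For $t>c$, the component of $x$ in the compact set $\{J_z\le t\}$ contains $y$. The intersection $K$ of these nested components is compact and connected, contains $x$ and $y$, and lies in $\{J_z\le c\}$.

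No point of $K$ with value $c$ is a local minimum, because a strict one would be isolated in $K$. Thus $J_z(x),J_z(y)<c$, and $K$ lies in the closure of $\{J_z<c\}$. By (L2), the components of this set are finite in number and have disjoint closures. So $x$ and $y$ belong to the same one. They are then joined by a path on which $\max J_z<c$, which is absurd.

For $J_z(x)<r$ we may therefore call $P(x,z)$ the only local minimum in the component of $x$ in $\{J_z<r\}$.

To see how it varies, take $0<3\varepsilon<r-J_z(x)$, and let $U$ be the component of $x$ in $\{J_z<J_z(x)+2\varepsilon\}$. If $\|z'-z\|<\varepsilon$, then $J_{z'}<r$ on $\bar U$, and $J_{z'}>J_{z'}(x)$ on $\bar U\setminus U$. Every minimiser of $J_{z'}$ over $\bar U$ is thus a local minimum, and equals $P(x',z')$ for all $x'\in U$. A unique minimiser over a fixed compact set depends continuously on $z'$, and the minimum value is 1-Lipschitz in $z'$. We have obtained:

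**Proposition 1.** *Let $r<R$. Each component of $\{J_z<r\}$ contains exactly one local minimum, and $P$ is continuous. Locally, $J_z(P(x,z))$ is independent of $x$ and 1-Lipschitz in $z$.*

## 3. How to pass from small scale to the whole of C

### 3.1. Which pairs of points can be two local minima?

For $x\ne y$ put

$$d=\tfrac12\|\phi(y)-\phi(x)\|,\qquad \ell(\theta)=(1-\theta)\phi(x)+\theta\phi(y),\qquad z_0=\ell(\tfrac12).$$

Define the *sag* of the pair as

$$e(x,y)=\inf_s\ \max_{0\le\theta\le1}\|\phi(s(\theta))-\ell(\theta)\|,$$

where $s$ runs over the continuous paths from $x$ to $y$ in C.

Suppose that $x$ and $y$ are local minima of some $J_z$, with values less than $R$, and that $e(x,y)<R$. Choose $r<R$ larger than these three numbers, and a path $s$ with $\|\phi\circ s-\ell\|<r$. Note that $d<r$.

By proposition 1, $q(\theta)=P(s(\theta),\ell(\theta))$ is a path from $x$ to $y$. The function $\|\phi\circ q-\ell\|$ is $2d$-Lipschitz and vanishes at both ends. Hence

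$$\|\phi(q(\theta))-z_0\|\le2d\min(\theta,1-\theta)+2d\,|\theta-\tfrac12|=d<r,$$

so that $P(x,z_0)=P(y,z_0)$.

Move the datum $z'$ along the segment from $z_0$ to $z$. By convexity of the norm, $J_{z'}(x)$ and $J_{z'}(y)$ stay below $r$. The points $P(x,z')$ and $P(y,z')$ move continuously, and by (L1) they are either equal or at least $\delta_0$ apart. They therefore remain equal. At $z'=z$ this reads $x=y$, a contradiction.

So two local minima with values below $R$ have $e(x,y)\ge R$. Moreover, the larger of their values is at least $d$.

Conversely, take any pair with $d<\gamma^*$, and let $d<c<\gamma^*$. Then $x$ and $y$ are joined by a path in $\{J_{z_0}<c\}$. Wait at $x$ until $\theta$ is almost $\frac12$, run quickly through this path, and then wait at $y$. Letting $c\downarrow d$ shows that $e(x,y)\le d<R$. With (2.1), this gives an exact formula.

**Proposition 2.** *For every normed space* F, *with $\inf\emptyset=\infty$,*

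$$\gamma^*=\min\Big\{R,\ \tfrac12\inf\{\|\phi(y)-\phi(x)\| : x\ne y,\ e(x,y)\ge R\}\Big\}. \tag{3.1}$$

### 3.2. How can $R$ be estimated?

We use Chavent's argument, but only for close pairs. Assume that, for some $c_{\mathrm F}>0$,

$$\|u+w\|^2+\|u-w\|^2\ge2\|u\|^2+2c_{\mathrm F}\|w\|^2\qquad\forall u,w\in\mathrm F. \tag{3.2}$$

This holds with $c_{\mathrm F}=1$ in a pre-Hilbert space, and with $c_{\mathrm F}=q-1$ in $L^q$ for $1<q\le2$ (Ball *et al* 1994).

For a $C^2$ path $s$ from $x$ to $y$, put $\gamma(s)=\inf_\theta(c_{\mathrm F}\rho-g)$. The maximum principle, applied after composing with linear forms of norm one, gives

$$\|\phi(s(\theta))-\ell(\theta)\|\le g(\theta). \tag{3.3}$$

If $J_z(x),J_z(y)<\gamma(s)$, then $j=J_z\circ s$ satisfies $j<\gamma(s)+g\le c_{\mathrm F}\rho$. By Taylor's formula and (3.2),

$$j(\theta+t)^2+j(\theta-t)^2-2j(\theta)^2\ge2t^2\big(c_{\mathrm F}\|v\|^2-j\|a\|\big)+o(t^2),$$

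which is positive for small $t\neq0$. So $j$ has no interior maximum, and $j<\max(J_z(x),J_z(y))$ on $]0,1[$.

Consequently $x$ and $y$ are not both local minima, and they lie in the same component of any sublevel set containing both. Applied to close pairs, this yields (L1) and (L2). On short segments $g$ tends uniformly to zero and $\rho\ge\alpha_0^2/\beta_\infty$. Hence:

**Proposition 3.** *Under (3.2), with $s$ running over the $C^2$ paths from $x$ to $y$ with $s'\neq0$,*

$$R\ \ge\ \liminf_{\|x-y\|\to0}\ \sup_s\gamma(s)\ \ge\ c_{\mathrm F}\,\alpha_0^2/\beta_\infty>0 .$$

## 4. Sufficient conditions involving only means

### 4.1. How to bound the sag from a random point

We compare $\phi$ on $[x,y]$ with its tangent map at a point $w$ that need not lie on the segment. For $u,w\in\mathrm C$, Taylor's formula gives

$$\|\phi(u)-\phi(w)-\phi'(w)(u-w)\|\le G(w,u):=\|w-u\|^2\int_0^1t\,\beta(u+t(w-u))\,dt. \tag{4.1}$$

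For $u=(1-\theta)x+\theta y$ it follows that

$$\|\phi(y)-\phi(x)-\phi'(w)(y-x)\|\le G(w,x)+G(w,y), \tag{4.2}$$

$$\|\phi(u)-\ell(\theta)\|\le G(w,u)+(1-\theta)G(w,x)+\theta G(w,y).$$

Let $\eta<1$. Suppose that for each pair $x\ne y$ there are a random point $w\in\mathrm C$ and a number $V>0$ with

$$\mathbb E\|\phi'(w)(y-x)\|\ge V,\qquad \mathbb E\,G(w,u)\le\tfrac12\eta V\quad\forall u\in[x,y]. \tag{4.3}$$

Taking expectations gives $2d\ge(1-\eta)V$ and $e(x,y)\le\eta V$. Then (3.1) yields

$$\gamma^*\ge R\,\min\Big\{1,\frac{1-\eta}{2\eta}\Big\}. \tag{4.4}$$

It remains to choose $w$. Call *copy of ratio* $\lambda\in\,]0,1]$ any set $\mathrm C'=(1-\lambda)m+\lambda\mathrm C$ with $m\in\mathrm C$. It lies in C and has relative volume $\lambda^n$. For $0\le\nu\le1$ put

$$\sigma_\nu=\frac D{\alpha_0}\,\sup_{\mathrm C'}\ \lambda^\nu\langle\beta\rangle_{\mathrm C'} .$$

Thus $\sigma_0=\beta_\infty D/\alpha_0$, while $\alpha_0\sigma_1$ is the supremum over all copies of the diameter times the mean of $\beta$. By Hölder's inequality,

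$$\sigma_1\le\sigma_{n/p}\le\beta_pD/\alpha_0\qquad(n\le p\le\infty). \tag{4.5}$$

Let $\delta=\|y-x\|$ and $m=\frac12(x+y)$, and let $\xi$ be uniformly distributed in C. Take

$$w=(1-\lambda)m+\lambda\xi,\qquad\lambda=\frac{\nu\delta}{2(2-\nu)D}. \tag{4.6}$$

For $u\in[x,y]$ we have $\|w-u\|\le\frac12\delta+\lambda D=\delta/(2-\nu)$. For $\nu>0$, the point

$$u+t(w-u)=(1-t)u+t(1-\lambda)m+t\lambda\xi$$

is uniformly distributed in a copy of ratio $t\lambda$. This is why neither the shape nor the dimension enters. We get

$$\mathbb E\,G(w,u)\le\frac{\delta^2}{(2-\nu)^2}\,\frac{\alpha_0\sigma_\nu}D\int_0^1t\,(t\lambda)^{-\nu}dt=\frac{\alpha_0\delta}2\,\frac{\sigma_\nu}{K(\nu)}\Big(\frac\delta D\Big)^{1-\nu},$$

where

$$K(\nu)=\tfrac12(2-\nu)^{3-\nu}(\nu/2)^\nu,\qquad K(0)=4,\qquad K(1)=\tfrac14 .$$

For $\nu=0$ we have $w=m$, and the same bound is immediate. Since $\delta\le D$, condition (4.3) holds with $V=\alpha_0\delta$ and $\eta=\sigma_\nu/K(\nu)$. This proves the main result.

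**Proposition 4** (mean size × curvature condition). *Let* F *be any normed space. Suppose that $\sigma_\nu<K(\nu)$ for some $\nu\in[0,1]$; by (4.5) it suffices that $\beta_pD<K(n/p)\,\alpha_0$ for some $p\in[n,\infty]$. Then*

$$R\,\min\Big\{1,\frac{K(\nu)-\sigma_\nu}{2\sigma_\nu}\Big\}\ \le\ \gamma^*\ \le\ R .$$

*In particular $\gamma^*>0$ if* F *satisfies (3.2), and $\gamma^*=R$ if $\sigma_\nu\le K(\nu)/3$.*

The choice $\nu=1$ gives (1.4) and (1.5). The choice $\nu=0$ contains (1.3), because $2/\sigma+\sigma^2/8\ge3/2$ gives $(4-\sigma)/(2\sigma)\ge1-\sigma^2/8$.

The case $\nu=0$ also applies to bounded convex sets of infinite dimension, with $c_{\mathrm F}\alpha_0^2/\beta_\infty$ in place of $R$ in the lower bound: restrict $\phi$ to the segment joining two local minima. So far only the values $\phi''(x)(h,h)$ have been used, so $\beta$ may be taken to be the norm of this quadratic map, as in Chavent's paper.

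### 4.2. Can the lower bound on $\phi'$ be averaged as well?

Assume that, for some $\sigma<1/6$,

$$\operatorname{diam}(\mathrm C')\,\langle\beta\rangle_{\mathrm C'}\le\sigma\,\langle\alpha\rangle_{\mathrm C'}\qquad\text{for every copy }\mathrm C'. \tag{4.7}$$

Use (4.6) with $\nu=1$, so that $\|w-u\|\le\delta$. Let $A(t)$ and $B(t)$ be the expectations of $\alpha$ and $\beta$ at $u+t(w-u)$. The corresponding copy has diameter $t\delta/2$, so $B(t)\le2\sigma A(t)/(t\delta)$.

Since $|\alpha(u')-\alpha(u'')|\le\|\phi'(u')-\phi'(u'')\|$, the function $A$ is Lipschitz, with $|A'|\le\delta B\le2\sigma A/t$. Hence $A(t)\le t^{-2\sigma}A(1)$, and

$$\mathbb E\,G(w,u)\le\delta^2\int_0^1tB(t)\,dt\le\frac{2\sigma}{1-2\sigma}\,\delta A(1).$$

So (4.3) holds with $V=\delta\,\mathbb E\alpha(w)$ and $\eta=4\sigma/(1-2\sigma)$, and (4.4) gives:

**Proposition 5.** *Let* F *be any normed space. If (4.7) holds with $\sigma<1/6$, then $\gamma^*\ge R\min\{1,(1-6\sigma)/(8\sigma)\}$. If $\sigma\le1/14$, then $\gamma^*=R$.*

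### 4.3. What is the level when C is a polytope?

Let F be pre-Hilbert, and let C be defined by finitely many affine inequalities $c_j\ge0$. With $T(x)=\mathbb R_+(\mathrm C-x)$, define the least normal radius of curvature by

$$\rho_N=\inf\left\{\frac{\|\phi'(x)h\|^2}{\operatorname{dist}\big(\phi''(x)(h,h),\ \phi'(x)T(x)\big)}\ :\ x\in\mathrm C,\ h\ne0,\ \pm h\in T(x)\right\}.$$

We first show that $\rho_N\le R$. Take pairs with $\delta_i=\|y_i-x_i\|\to0$. After passing to a subsequence, $x_i\to\bar x$ and $(y_i-x_i)/\delta_i\to h$. We may also assume that each ratio $(c_j(x_i)+c_j(y_i))/\delta_i^2$ either stays bounded, in which case we write $j\in I$, or tends to infinity.

Let $Q\ni\bar x$ be the face on which the $c_j$, $j\in I$, vanish. Writing points as convex combinations of vertices shows that $x_i$ and $y_i$ are within $O(\delta_i^2)$ of $Q$. So $h$ is parallel to $Q$, and $I$ contains every constraint vanishing on $Q$. On the relative interior of $Q$, the cone $T(x)$ is therefore $T_Q=\{k: c_j'k\ge0,\ j\in I\}$.

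Let such points tend to $\bar x$. The vectors of $T_Q$ realising the distance in the definition of $\rho_N$ stay bounded, since $\alpha_0>0$. In the limit we obtain $k\in T_Q$ with

$$\|\phi''(\bar x)(h,h)-\phi'(\bar x)k\|\le\|\phi'(\bar x)h\|^2/\rho_N .$$

The path $s_i(\theta)=(1-\theta)x_i+\theta y_i+\frac12\theta(1-\theta)\delta_i^2k$ lies in C for large $i$, because

$$c_j(s_i(\theta))\ge\theta(1-\theta)\big[c_j(x_i)+c_j(y_i)+\tfrac12\delta_i^2c_j'k\big]\ge0 .$$

Along it, uniformly in $\theta$, we have $v/\delta_i\to\phi'(\bar x)h$, $a/\delta_i^2\to\phi''(\bar x)(h,h)-\phi'(\bar x)k$ and $g\to0$. Thus $\liminf\gamma(s_i)\ge\rho_N$, and proposition 3 gives $R\ge\rho_N$.

We next show that $\gamma^*\le\rho_N$. We may assume $\gamma^*>0$. Then $\phi$ is injective, hence bi-Lipschitz. Take $x,h$ for which the distance in the definition of $\rho_N$ is positive. Projection on the cone $\phi'(x)T(x)$ provides a unit vector $\mathbf n$ such that $\langle\mathbf n,\cdot\rangle\le0$ on the cone and $\langle\mathbf n,\phi''(x)(h,h)\rangle$ equals that distance.

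By Taylor's formula, $\langle\mathbf n,\phi(y)-\phi(x)\rangle\le\text{const}\,\|\phi(y)-\phi(x)\|^2$ on C. So $x$ is a global minimum for the datum $\phi(x)+t\mathbf n$ when $t>0$ is small.

This persists for all $t<\gamma^*$, by a fixed-point argument of Vlasov (1961). Otherwise let $t_0<\gamma^*$ be the last such $t$, let $z=\phi(x)+t_0\mathbf n$, and take $0<\varepsilon<\gamma^*-t_0$. On the ball $\|u-z\|\le\varepsilon$, the nearest point $\Pi(u)\in\phi(\mathrm C)$ is unique and continuous. The map

$$u\mapsto z+\varepsilon\,\frac{z-\Pi(u)}{\|z-\Pi(u)\|}$$

sends the ball into a compact subset of itself, so it has a fixed point $u$ by Schauder's theorem. Then $z\in[\Pi(u),u]$. This forces $\Pi(u)=\phi(x)$ and $u=z+\varepsilon\mathbf n$, contradicting the choice of $t_0$.

The second-order condition at $x$ along $\pm h$ now gives $\|\phi'(x)h\|^2\ge t\langle\mathbf n,\phi''(x)(h,h)\rangle$ for all $t<\gamma^*$. We conclude:

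**Proposition 6.** *If* F *is pre-Hilbert and* C *is a polytope, then $\gamma^*\le\rho_N\le R$. If moreover $\beta_nD\le\alpha_0/12$, or more generally $\sigma_\nu\le K(\nu)/3$ for some $\nu\in[0,1]$, then $\gamma^*=\rho_N$.*

## 5. When are the local minima above the level excluded?

Let F be pre-Hilbert. We now look for the stronger property

$$J_z\text{ has exactly one local minimum for every }z\text{ close enough to }\phi(\mathrm C). \tag{5.1}$$

Let $\beta^*$ be the non-increasing rearrangement of $\beta$ on $]0,1[$, for the normalised volume of C. Define the *profile* of the problem and its integral by

$$f(t)=D\beta^*(t^n)/\alpha_0,\qquad\tau=\int_0^1f .$$

This $\tau$ is a Lorentz $L^{n,1}$ norm, the classical borderline for continuity (Stein 1981). Assume that $\omega:=\tau+8\sigma_1<\pi/2$.

Fix $x\ne y$, and put $h=y-x$ and $\delta=\|h\|$. Take $w=y+(\delta/D)(\xi-y)$, with $\xi$ uniform in C. Let $\zeta$ be the point where the ray from $y$ through $\xi$ leaves C. Then $\xi=y+T(\zeta-y)$, where $T$ has density $nt^{n-1}$ on $[0,1]$ and is independent of $\zeta$.

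Since $w\in[y,\zeta]$, the angle between $\phi'(y)h$ and $\phi'(w)h$ is at most

$$X=\frac D{\alpha_0}\int_0^1\beta(y+t(\zeta-y))\,dt .$$

By the Hardy–Littlewood rearrangement inequality,

$$\mathbb EX=\frac D{\alpha_0}\,\mathbb E\,\frac{\beta(\xi)}{nT^{n-1}}\le\tau .$$

Put $Y=(G(w,x)+G(w,y))/(\alpha_0\delta)$. We have $\|w-y\|\le\delta$ and $\|w-x\|\le2\delta$, and the points in (4.1) are uniform in copies of diameter $t\delta$. Hence $\mathbb EY\le5\sigma_1$.

Some $\xi$ therefore satisfies $X+\frac\pi2Y\le\omega$. For this $\xi$ we have $Y<1$. By (4.2), the angle between $\phi'(w)h$ and $\phi(y)-\phi(x)$ is then at most $\arcsin Y\le\frac\pi2Y$. So the unit vector $\mathbf t$ along $\phi'(y)h$ makes an angle at most $\omega$ with $\phi(y)-\phi(x)$.

Now let $x$ be a global minimum of $J_z$ and $y$ another local minimum. Then $\langle\phi(y)-z,\mathbf t\rangle\le0$, whence

$$\|\phi(y)-\phi(x)\|\cos\omega\le\langle z-\phi(x),\mathbf t\rangle\le J_z(x).$$

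It follows that $\gamma^*\le J_z(y)\le(1+1/\cos\omega)J_z(x)$. Finally $\sigma_1<\pi/16<1/4$, so proposition 4 applies.

**Proposition 7.** *Let* F *be pre-Hilbert and $\omega=\tau+8\sigma_1<\pi/2$. Then $\gamma^*>0$, and $J_z$ has exactly one local minimum whenever*

$$\operatorname{dist}(z,\phi(\mathrm C))<\gamma^*\cos\omega/(1+\cos\omega).$$

For $n<p<\infty$, Hölder's inequality with the weight $nt^{n-1}$ gives

$$\tau\le M\beta_pD/\alpha_0,\qquad M=n^{-1/p}\kappa^{-(1-1/p)},\qquad\kappa=\frac{p-n}{p-1}. \tag{5.2}$$

By (4.5), property (5.1) thus holds when $\beta_pD/\alpha_0<\pi/(2(M+8))$.

## 6. Can the conditions be weakened?

Let $n\ge2$, and let $f_0\ge0$ be non-increasing on $]0,1]$, with $\mu_0=\sup tf_0(t)$. We ask what the bound $f\le f_0$ (almost everywhere) can imply. By rearrangement,

$$\sigma_1\le\sup_\lambda\lambda^{1-n}\int_0^\lambda f_0(t)\,nt^{n-1}dt\le\frac n{n-1}\mu_0\le2\mu_0. \tag{6.1}$$

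For counterexamples we use Euclidean norms and

$$\mathrm C=\{0\le x_1\le1,\ |x'|\le\varepsilon x_1\},\qquad\phi(x)=\Big(\int_0^{x_1}e^{i\psi(t)}dt,\ x'\Big),$$

with $\psi\in C^1$ and $\psi(0)=0$. Here $\alpha_0=1$, $\beta=|\psi'(x_1)|$, and $D\to1$ as $\varepsilon\to0$. The coordinate $x_1$ has density $nt^{n-1}$, so $D|\psi'|\le f_0$ implies $f\le f_0$.

Suppose first that $t_0f_0(t_0)>2\pi$ for some $t_0$. Let $\psi'$ consist of a bump of mass $\pi$ in $[0,t_0/2]$ and its translate by $t_0/2$, with height less than $f_0(t_0)$. For small $\varepsilon$ we have $f\le f_0$. Also $\phi(t_0,0)=\phi(0)$, so $\gamma^*=0$.

Suppose next that $\int f_0>\frac\pi2+3\mu_0$. After lowering $f_0$ we may assume it bounded and continuous, with this inequality preserved. Put $\Psi(t)=\min(\pi,\int_0^tf_0)$, and note that $\int_t^1f_0\le\mu_0\log(1/t)$. We claim that $\int_0^1\cos\Psi<0$.

- If $\mu_0\ge1$, then $\int_0^{1/2}f_0>\pi$, so $\Psi=\pi$ on more than half of $[0,1]$.
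- If $\mu_0<1$, then $\Psi(1)>\frac\pi2+\arcsin\mu_0$, and $\int_0^1\cos\Psi\le\cos\Psi(1)+\mu_0<0$.

For small $\varepsilon$, choose $\psi$ with $0\le D\psi'\le f_0$, so close to $\Psi$ that $\int\cos\psi<0$. Take $z=\phi(1,0)$. The derivative of $J_z^2$ at the apex in an admissible direction $h\ne0$ is $-2h_1\int\cos\psi>0$. So the apex is a second local minimum, and (5.1) fails.

Two choices of $f_0$ are of interest, their $L^p$ means being taken with the weight $nt^{n-1}$.

- The function $f_0=(7/t_0)\mathbf 1_{]0,t_0]}$ has $L^p$ mean $7t_0^{n/p-1}$. This tends to zero with $t_0$ when $p<n$.
- The function $f_0=\tau_0\kappa t^{\kappa-1}$, with $\kappa$ as in (5.2), has integral $\tau_0$, $\mu_0=\tau_0\kappa$ and $L^p$ mean $\tau_0/M$.

Lastly we test the constant $K(0)=4$. Let $\mathrm C=[0,D]$ with $D>4$, and put $k(t,s)=\mathbf 1_{s<t}-1+s/D$. Then

$$\int_0^Dk(t,s)\,dt=0,\qquad\int_0^D|k(t,s)|\,ds=\frac{t^2+(D-t)^2}{2D}\ge\frac D4>1 .$$

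Let $\chi_1,\dots,\chi_N\ge0$ be a fine continuous partition of unity on $[0,D]$, and define $\phi_j'(t)=\int\chi_j(s)k(t,s)\,ds$. Then $\phi_j''=\chi_j$ and $\phi(D)=\phi(0)$. As $k(t,\cdot)$ changes sign only at $t$, we have $\min\|\phi'\|_{\ell^1}>1$ if the partition is fine enough. In $\ell^q$, with $q>1$ close to $1$, we thus have $\alpha_0\ge1$, $\beta_\infty\le1$ and $\gamma^*=0$.

Combining these examples with (6.1) and propositions 4 and 7 gives:

**Proposition 8.** *In (i)–(iii), let $n\ge2$ and let* F *range over pre-Hilbert spaces.*

*(i) The bound $f\le f_0$ implies $\gamma^*>0$ if $\mu_0<1/8$, and does not if $\mu_0>2\pi$. For $1\le p<n$, no smallness of $\beta_pD/\alpha_0$ implies $\gamma^*>0$.*

*(ii) The bound $f\le f_0$ implies (5.1) if $\int f_0<\frac\pi2-16\mu_0$, and does not if $\int f_0>\frac\pi2+3\mu_0$.*

*(iii) Let $c(n,p)$ be the largest constant such that $\beta_pD/\alpha_0<c(n,p)$ implies (5.1). If $p>n$ and $\kappa<1/3$, then*

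$$\frac{\pi}{2(M+8)}\le c(n,p)\le\frac\pi{2M(1-3\kappa)} .$$

*Hence $c(n,p)\sim\pi/(2M)$ as $p\downarrow n$.*

*(iv) In the class of all spaces* F *satisfying (3.2), the constant $K(0)=4$ cannot be increased.*

## 7. Application to example 1

The mapping (1.6) satisfies $\|\phi_1'(x)h\|\ge|h|$. Its second derivative vanishes for $|x|\le e^{-L}$ and is $O(1/(L|x|))$ elsewhere. The $L^n$ mean of $\|\phi_1''\|$ is therefore $O(L^{1/n-1})$. Fix $L$ so that this mean is as small as desired, and choose $r_0$ with $\psi(r_0)=\pi/4$.

We add fine wrinkles near the sphere $|x|=r_0$:

$$\phi=(\phi_1,\phi_2),\qquad\phi_2(x)=HN^{-2}\,\zeta(|x|)\,(e^{iNx_1},\dots,e^{iNx_n})\in\mathbb C^n .$$

Here $H$ is large, and $0\le\zeta\le1$ is a smooth cut-off equal to $1$ near $r_0$ and supported in $]0,1[$. Given $H$ and $\zeta$, we have $\|\phi_2'\|\le1$ and $\|\phi_2''\|\le2H$ for large $N$. Whatever $H$, a thin enough support for $\zeta$ keeps $\beta_n$ as small as desired. Since $\alpha_0\ge1$ and $D=2$, (1.5) applies.

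We now test the pathwise conditions. Let $e_1$ be the first basis vector.

For $z=\phi(e_1)$ we have $J_z^2=1+|x|^2$ near the origin. So the origin is a parasitic local minimum for an attainable datum.

Next, any path $s$ from $0$ to $e_1$ meets the sphere $|x|=r_0$. At a meeting point, with a constant $c$ depending only on $\phi_1$,

$$\|v\|\le c|s'|,\qquad\|a\|\ge|s''|-c|s'|^2,\qquad\|a\|\ge Hn^{-1/2}|s'|^2-|s''| .$$

The last two bounds come from $\phi_1$ and $\phi_2$ respectively. Adding them gives $\rho\le2c^2/(Hn^{-1/2}-c)$. The chord from $\phi(0)$ to $\phi(e_1)$ lies on the real axis of the first coordinate. At the same point, (3.3) therefore gives

$$g\ge(\tfrac12x_1^2+|x'|^2)^{1/2}\ge r_0/\sqrt2 .$$

For large $H$ we have $\rho-g<0$ there, whatever the path.

Finally, consider the curve $t\mapsto\phi(te_1)$ on $[-1,1]$. On the half $t\le0$, apply the reflection $u\mapsto-\bar u$ to the first coordinate. This leaves the curve unchanged near $t=0$. The result is a smooth curve with the same $\|v\|$ and $\|a\|$, whose two ends coincide.

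**Proposition 9.** *For every $n\ge2$ there are smooth mappings from the unit ball into a Euclidean space with $\beta_nD/\alpha_0$ arbitrarily small, and hence $\gamma^*=R>0$, such that:*

*(i) the number $\gamma$ of (1.2) is negative for every strategy;*

*(ii) property (5.1) fails, and with it every condition that implies it, such as strict quasi-convexity;*

*(iii) along one diameter, $\|v\|$ and $\|a\|$ are those of a curve with coinciding ends. So no test that reads only these two functions, one segment at a time, can certify a positive level.*

## 8. Conclusion

For a $C^2$ immersion of an $n$-dimensional convex body into a space satisfying (3.2), the size × curvature condition needs to hold only in $L^n$ mean. When $\beta_nD\le\alpha_0/12$, the best uniqueness level is the local level $R$. For least squares on a polytope, this is the least normal radius of curvature.

The exponent $n$ is optimal, but we do not claim that the constant $1/4$ is. For pre-Hilbert F, the best constant in (1.4) lies between $1/4$ and $2\pi$, and its value is left open. The constant $4$ for $p=\infty$ has been shown optimal only when F is allowed to vary over all spaces satisfying (3.2).
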